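# Predetermined Pools: The Cost of Keeping a Group Testing List Short

Claude

*Autonomous unpublished manuscript*

In 1943 Dorfman observed that a rare disease can be screened for economically by testing mixtures of blood samples [**1**]. Imagine a laboratory that wants its whole protocol settled before the first result comes in. It prints a list of pools. A technician works down the list, crossing out any pool whose result has become a foregone conclusion and testing the others. How much does this laboratory lose to a rival that chooses each pool in the light of all earlier results?

We make three assumptions.

(i) There are $n$ samples, each positive with probability $p$, independently, where $0<p\le\frac12$. We write $q=1-p$, and $D$ for the set of positive samples.

(ii) Any set of samples, called a pool, can be tested at unit cost. The result is positive exactly when the pool meets $D$.

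(iii) The set $D$ must be determined with certainty.

DEFINITION 1. A *list* of length $M$ is a sequence of pools $A_1,\dots,A_M$ fixed in advance. The entries are taken in order. An entry is *omitted* if its result follows logically from the earlier results, and is *performed* otherwise. The list is *valid* if its results always determine $D$.

This is Zimmerman's notion of a search procedure [**2**], without his assumption that the pools are nested. We show that the laboratory loses nothing at all if its list may be exponentially long. For shorter lists and small $p$, the answer depends on whether the odds $q/p$ are close to a power of two. If they are not, the number of wasted tests per positive sample falls only like a power of the logarithm of the length, over a wide range of lengths. If the odds are exactly a power of two, a list of moderate length does far better.

## Some points of comparison

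Zimmerman found the best list in which any two pools are disjoint or one contains the other. Malinovsky [**4**] identified this with the procedure $R_3$ of Sobel and Groll [**3**]. For $n=6765$ and $q=.9999$ it takes 12.948 tests on average, while their optimal nested adaptive procedure $R_1$ takes 10.148 [**4**]. Zimmerman's paper ends with two ways of doing better: give up the predetermined order, or give up nesting. Our Theorem 1 shows that the second concession includes everything that the first can offer.

No procedure averages fewer than $nH(p)$ tests, where $H$ is the binary entropy function. For large $n$, the best nested adaptive procedure behaves like an optimal code for a geometric distribution [**5**, **6**]. As $p\to0$ it therefore stays about $0.03$ test per positive sample above the entropy bound [**7**]. By Theorem 3, the corresponding figure for a predetermined list of length $2n$ tends to zero.

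The main result is the lower bound, Theorem 2. We know of no earlier bound relating the length of a list to its excess over the entropy. The proof uses Håstad's switching lemma [**8**], the tool which shows that small circuits of bounded depth cannot compute parity. Viola [**10**] showed in a different setting that locality forces a loss from rounding. The arithmetic of $\log_2(q/p)$ is also known to govern the redundancy of Huffman block codes [**11**]. Our constructions borrow from Chang and Hwang [**12**] the idea of searching two positive sets together.

All proofs are in the last section.

## Terminology and the simplest cases

Logarithms are to base 2, except for $\ln$. The letters $c$ and $C$, and the constants in $O(\cdot)$, are positive and absolute, and may change from line to line.

DEFINITION 2. $T(n,p)$ is the least expected number of tests over all adaptive procedures. The *excess* of a valid list is its expected number of performed entries minus $nH(p)$. The least excess of a valid list of length at most $M$ is $\Delta(n,p,M)$.

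A valid list contains every single sample as an entry, since no other pool can classify a sample when all the rest are positive. Hence $M\ge n$.

**Two samples** In the list $12,\ 1,\ 2$, the last entry is performed only when sample 1 is positive.

**Three samples** Compare the nested list $123,\ 1,\ 23,\ 2,\ 3$ with the overlapping list $123,\ 12,\ 13,\ 23,\ 1,\ 2,\ 3$. The numbers of tests performed are as follows.

| $D$ | $\emptyset$ | 1 | 2 | 3 | 12 | 13 | 23 | 123 |
|---|---|---|---|---|---|---|---|---|
| nested | 1 | 3 | 4 | 3 | 5 | 4 | 4 | 5 |
| overlapping | 1 | 4 | 3 | 2 | 7 | 6 | 5 | 7 |

The second list saves $pq^2-5p^2q-2p^3=p(4q^2-q-2)$ tests on average. It wins exactly when $q>(1+\sqrt{33})/8$, the threshold reported in [**2**] for a non-nested procedure.

## $n$ samples

DEFINITION 3. A sample is *cleared* before entry $t$ if it lies in a negative entry $A_s$ with $s<t$.

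LEMMA 1. *Entry $t$ is omitted if and only if either all its samples are cleared, or there is an earlier positive entry $A_s$ such that all samples of $A_s\setminus A_t$ are cleared.*

This simple rule can imitate any amount of planning.

THEOREM 1. *For every adaptive procedure there is a valid list of length $2^n-1$ which, for every $D$, performs no more tests than the procedure does. In particular, some list attains $T(n,p)$.*

## Three theorems concerning shorter lists

DEFINITION 4. Let $\alpha=\log(q/p)$, and let $\delta=\delta(p)$ be the distance from $\alpha$ to the nearest integer.

THEOREM 2. *For all $n$, all $p\le\frac12$ with $\delta>0$, and all $M\ge n$,*
$$\Delta(n,p,M)\ \ge\ \frac{c\,\delta^3\,np}{\log^9\big(M/(\delta np)\big)} .$$

Thus, for fixed $p$ with $\delta>0$, lists of length $O(n)$ exceed the entropy bound by a fixed fraction of it.

The reason is roughly this. To meet the entropy bound, a procedure must spend $\alpha$ more tests for each additional positive sample. Tests come in whole numbers, so fractional parts must be carried from one positive to the next, as in computing a parity. By Lemma 1, the decision to omit an entry is made by a circuit of depth four, which cannot carry them very far.

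THEOREM 3. *There is $p_0>0$ with the following property. Suppose that $p\le p_0$, $np\ge1$ and $M\ge2n$, and that $\lambda=\log(M/np)$ is at most $p^{-1/400}$. Then*
$$\Delta(n,p,M)\ \le\ C\,np\,\frac{\log^2\lambda}{\lambda}+C\log\lambda .$$

COROLLARY 1. *Fix $\delta_0>0$. Under the hypotheses of Theorem 3, if also $\delta\ge\delta_0$ and $\lambda\le np$, then*
$$\frac{c(\delta_0)}{\lambda^{9}}\ \le\ \frac{\Delta(n,p,M)}{np}\ \le\ \frac{C\log^2\lambda}{\lambda},$$
*where $c(\delta_0)>0$ depends only on $\delta_0$.*

The loss persists when lists are compared with the best adaptive procedure instead of the entropy.

COROLLARY 2. *For each $\delta_0>0$ there is $p_1>0$ such that the following holds whenever $p\le p_1$, $\delta\ge\delta_0$ and $n\ge p^{-2}$. Every valid list of length at most $n\cdot2^{p^{-1/3000}}$ averages at least $T(n,p)+np^{1+1/300}$ tests.*

For example, let $p$ be of order $n^{-1/3}$, with $\delta\ge\delta_0$. An optimum list exists by Theorem 1, but every optimum list has at least $2^{n^{c}}$ entries once $n$ is large.

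The arithmetic hypothesis in Corollary 1 cannot be dropped.

THEOREM 4. *There are $p_0,C>0$ such that, if $p\le p_0$ and $q/p$ is a power of two, then for every $n$ and every $M\ge n\cdot2^{C\log^2(1/p)}$,*
$$\Delta(n,p,M)\ \le\ C\,np\cdot p^{1/300}+C\log(1/p).$$

At length $n\cdot 2^{C\log^2(1/p)}$ and for large $n$, the excess per positive is therefore $O(p^{1/300})$ when $\delta=0$. By Theorem 2 it is at least $c/\log^{18}(1/p)$ when $\delta\ge\frac14$.

## Adjacent remarks

**Scope** Theorem 1 holds for each $D$ separately, so it applies to any distribution of the positives. Theorem 2 remains true for a list chosen at random, and for a technician who overlooks some permissible omissions.

**What is not settled** Theorem 1 does not give an efficient way to find an optimum list. The exponents 1 and 9 in Corollary 1 do not meet, and we do not know the true exponent. The constants are far from best possible, so Theorems 2–4 are asymptotic statements and not recommendations for a particular prevalence.

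## Proofs

We use two facts repeatedly. First, inserting entries into a list cannot cause an omitted entry to be performed. Second, a binomial variable $Z$ satisfies the Chernoff bound
$$\Pr(Z\ge t)\le2^{-t}\qquad\text{for } t\ge6\,\mathbb EZ. \tag{1}$$

**Proof of Lemma 1** When entry $t$ is reached, the results of all earlier entries are known. Let $U$ be the set of uncleared samples. The sets $D$ still possible are the subsets of $U$ that meet every earlier positive entry, and $U$ is one of them. So $A_t$ can be positive exactly when it meets $U$. It can be negative exactly when $U\setminus A_t$ meets every earlier positive entry. ∎

### From trees to lists

A *testing tree* is a binary tree with a pool $A_v$ at each internal node $v$, and a negative and a positive branch below it. Its leaves need not determine $D$.

LEMMA 2. *Suppose a testing tree has depth at most $h$, and each of its pools is a union of some of $r$ given "basic" pools. Then there is a list of length at most $2^h(r+1)$ which determines the results of all basic pools. For every $D$, its effect is to follow the path of $D$ in the tree and then test the basic pools in turn, omitting each of these tests whose result is already known. This remains true when other entries precede the list.*

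Proof: Let $N_v$ be the union of the pools that are negative on the path leading to $v$. Visit the nodes depth first, taking each node before its descendants and each negative branch before the positive one. At an internal node $v$ write down $A_v\cup N_v$. At a leaf $v$ write down $B\cup N_v$ for every basic pool $B$.

Fix $D$. At a node $v$ on its path, $N_v$ is known to be negative, by induction. So the entries at $v$ amount to tests of $A_v$ or of the basic pools.

Any other node visited before the leaf of $D$ lies in the negative branch of a path node $v$ whose result was positive. Its entries contain $A_v\cup N_v$, and are omitted. After the leaf of $D$ all basic pools are known, so every later entry is omitted. ∎

**Proof of Theorem 1** Remove from the procedure all tests whose results are already known. Its tree then has $2^n$ leaves and $2^n-1$ internal nodes. Apply the construction of Lemma 2 with the single samples as basic pools. Each leaf determines $D$, so the entries at the leaves may be discarded. ∎

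### Two lemmas for the proof of Theorem 2

For a random variable $\Phi$ with finitely many values, put
$$\Gamma(\Phi)=\mathbb E\Phi+\log\mathbb E\,2^{-\Phi}.$$
Adding a constant to $\Phi$ does not change $\Gamma$. We need three further properties.

(Γ1) Conditioning on any random information cannot increase $\Gamma$ on average. This follows from the concavity of the logarithm.

(Γ2) If $\Psi$ takes values in an interval of length $r$, then $\Gamma(\Phi+\Psi)\ge\Gamma(\Phi)-r$.

(Γ3) If $\nu$ is another distribution, then $\Gamma(\Phi)\ge\mathbb E\Phi-\mathbb E_\nu\Phi-\mathrm{KL}(\nu)$. Here $\mathrm{KL}(\nu)$ is the relative entropy, in bits, of $\nu$ with respect to the original distribution. This is Jensen's inequality applied under $\nu$.

A *term of width $w$* is the indicator function of a conjunction of at most $w$ literals. A *$\tau$-restriction* leaves each variable free with probability $\tau$, independently, and fixes the others by fair coins.

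LEMMA 3. *Let $z$ be uniform on $\{0,1\}^m$, with $|z|$ ones, and let $g$ be a sum of terms of width $w$. If $0<\tau\le1/(2w)$, then*
$$\Gamma(g-\alpha|z|)\ \ge\ \frac{\delta^2\tau m}{16}-\delta w^2\tau^2\,\mathbb Eg .$$

Proof: By (Γ1) it suffices to bound the average of $\Gamma$ after a $\tau$-restriction. The terms with at most one free variable add up to an affine function with integer coefficients. So the restricted function is
$$\text{constant}+\sum_{i\text{ free}}\beta_iz_i+g_2,\qquad|\beta_i|\ge\delta,$$
where $g_2$ collects the terms with at least two free variables.

Put $\theta=\delta/4$. Apply (Γ3) with the product distribution in which $z_i=1$ has probability $(1-\theta\,\mathrm{sgn}\,\beta_i)/2$. Each free variable lowers the mean of the affine part by at least $\theta\delta/2$, and adds at most $\theta^2$ to the relative entropy. The net gain is at least $\delta^2/16$ for each free variable, and there are $\tau m$ of these on average.

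The change of distribution multiplies the mean of a term with $j$ free variables by at most $(1+\theta)^j\le1+\theta j2^{j-1}$. A term has exactly $j$ free variables with probability at most $(w\tau)^j/j!$. Once the set of free variables is chosen, averaging over the fixed values returns the term's original mean. The average loss from $g_2$ is therefore at most
$$\theta\,\mathbb Eg\sum_{j\ge2}\frac{(w\tau)^j}{j!}\,j\,2^{j-1}=\theta\,w\tau\,(e^{2w\tau}-1)\,\mathbb Eg\ \le\ \delta w^2\tau^2\,\mathbb Eg .\qquad∎$$

LEMMA 4 (Håstad [**8**], in the form given in [**9**, Section 4.4]). *Let $f$ be a DNF or CNF formula of width at most $w$. After a $\tau$-restriction, the probability that $f$ has decision tree depth at least $k$ is at most $(5\tau w)^k$.*

**Proof of Theorem 2** Take a valid list of length at most $M$ and excess $\Delta$. We may assume $\Delta\le np$. With $C_0$ a large absolute constant, put
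$$R=\frac{C_0M}{\delta np},\qquad w=\lceil3840\ln R\rceil,\qquad\sigma=(10w)^{-3}.$$
Since $M\ge n$, we have $R\ge C_0/p$ and $R\ge C_0/\delta$. Call $p|A|$ the *mass* of a pool $A$.

*Step 1. Samples that occur too often.* Call a sample $x$ *heavy* if
$$\sum_{t:\,x\in A_t}e^{-p|A_t|/8}>R^7,$$
and *light* otherwise. Added over all $x$, these sums give $\sum_t|A_t|e^{-p|A_t|/8}\le3M/p\le MR$. So at most $MR^{-6}$ samples are heavy.

Put the heavy samples, singly, at the head of the list. This raises the excess by at most $MR^{-6}$, and we work with the new list from now on. For a light sample $x$ and any $K$,
$$\#\{t:\ x\in A_t,\ p|A_t|\le K\}\le R^7e^{K/8},\qquad\sum_{t:\,x\in A_t,\ p|A_t|>K}e^{-p|A_t|/4}\le R^7e^{-K/8}. \tag{2}$$

*Step 2. Kraft's inequality.* Call an entry *small* if its mass is at most $16\ln R$, and *large* otherwise. Let $f_t(D)$ be 1 if entry $t$ is performed and 0 if not. Put $\eta=R^{-7}$. For a large entry, let $h_t(D)$ be $\log(1/\eta)$ if it is negative and $\log(1/(1-\eta))$ if it is positive. Define
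$$\ell(D)=\sum_{t\text{ small}}f_t(D)+\sum_{t\text{ large}}h_t(D).$$

Generate a sequence of results at random, as follows. Declare each large entry negative with probability $\eta$. Give each small entry the value forced by the earlier results if there is one, and otherwise toss a fair coin. The sequence belonging to $D$ appears with probability $2^{-\ell(D)}$, and different sets $D$ have different sequences. Hence $\sum_D2^{-\ell(D)}\le1$.

The probability of $D$ is $P(D)=q^n2^{-\alpha|D|}$. So $\Phi=\ell+\log P$ satisfies $\mathbb E\,2^{-\Phi}\le1$. A large entry is negative with probability at most $R^{-16}$. It follows that
$$\Gamma(\ell-\alpha|D|)=\Gamma(\Phi)\le\mathbb E\ell-nH(p)\le\Delta+O(MR^{-6}). \tag{3}$$

*Step 3. A random subcube.* Choose a set $S$ containing each sample with probability $2p$, independently. Fix the samples outside $S$ to be negative, and apply a $\sigma$-restriction to those in $S$. This gives a random subcube $Q$, and a uniform point of $Q$ has the distribution of $D$. On average $2\sigma np$ samples are free. A set of mass $\mu$ contains no fixed positive sample with probability at most $e^{-\mu/2}$.

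*Claim. For each small entry $t$, with probability $1-O(R^{-6})$, the function $f_t$ has a decision tree of depth at most $w$ on $Q$.*

For the entries added at the head, $f_t=1$. For any other small entry, define:

- $\mathcal B$, the earlier entries of mass at most $120\ln R$ that share a light sample with $A_t$;
- $I$, the light samples that lie in $A_t$ or in a member of $\mathcal B$;
- $\mathcal C$, the earlier entries of mass at most $320\ln R$ that meet $I$.

Each of these pools, and $A_t$ itself, has at most $R^2$ samples. By (2), $|\mathcal B|\le R^{24}$, $|I|\le R^{27}$ and $|\mathcal C|\le R^{74}$. By (2) and (1), each of the following fails with probability at most $R^{-6}$.

(a) Every entry of mass above $120\ln R$ that shares a light sample with $A_t$ has a fixed positive outside $A_t$. (At least half its mass lies outside $A_t$.)

(b) Every entry of mass above $320\ln R$ that meets $I$ has a fixed positive.

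(c) The pool $A_t$, and each member of $\mathcal B$ and $\mathcal C$, has at most $w$ samples in $S$.

Call a heavy sample *locally cleared* if it is negative. Call a sample of $I$ locally cleared if it lies in a negative member of $\mathcal C$. Let $F$ be the disjunction of the following conditions.

1. Some heavy sample of $A_t$ is positive.
2. All samples of $A_t$ are locally cleared.
3. (One condition for each $B\in\mathcal B$.) The pool $B$ is positive and all samples of $B\setminus A_t$ are locally cleared.

If (a) and (b) hold, then $F=1-f_t$ throughout $Q$. Indeed, by (b), "locally cleared" agrees with "cleared" for all samples involved. So each condition implies omission, the first because heavy samples were tested singly.

Conversely, suppose entry $t$ is omitted. By Lemma 1, either condition 2 holds, or some earlier positive $A_s$ has $A_s\setminus A_t$ cleared. In the latter case $A_s\cap A_t$ contains a positive sample. If that sample is heavy, condition 1 holds. If it is light, then (a) forces $A_s\in\mathcal B$, and condition 3 holds.

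Now fix any $S$ satisfying (c). The formula $F$ does not depend on the restriction, which we view as three successive restrictions with parameter $1/(10w)$. By Lemma 4, each of these reduces a given formula of width $w$ to decision tree depth at most $w$, except with probability $2^{-w}$.

Each statement "$x$ is locally cleared" is a DNF of width at most $w$, and the first restriction reduces all of them. Conditions 2 and 3 are then CNFs of width at most $w$, and the second restriction reduces those. After that $F$ is a DNF of width at most $w$, and the third restriction reduces $F$. The total probability of failure is at most $R^{28}2^{-w}\le R^{-6}$. This proves the Claim.

*Step 4. Conclusion.* Given $Q$, let $g$ be the sum of those $f_t$, with $t$ small, that have depth at most $w$ on $Q$. Writing each decision tree as the sum of its accepting paths shows that $g$ is a sum of terms of width $w$.

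On $Q$, the difference $\ell-g$ varies only through the remaining small entries and the large entries with no fixed positive. The length of its range has expectation at most
$$O(MR^{-6})+MR^{-8}\log(1/\eta)=O(MR^{-6}).$$
Also, averaged over $Q$, the mean of $g$ is at most $nH(p)+2np\le w\,np$.

Combining (3), (Γ1), (Γ2) and Lemma 3, we obtain
$$\Delta+O(MR^{-6})\ \ge\ \frac{\delta^2\tau\sigma\,np}{8}-\delta w^3\tau^2np .$$
With $\tau=\delta\sigma/(16w^3)$, the right side equals $\delta^3np/(256\cdot10^6\,w^9)$. The error term is $O(\delta^3np\,R^{-3})$, which is less than half of this when $C_0$ is large. Finally, $w=O(\log(M/(\delta np)))$. ∎

### A lemma for the proofs of Theorems 3 and 4

We need an adaptive search in which nearly every test is nearly a fair coin. The "units" below may be samples or disjoint groups of samples.

LEMMA 5. *Let $u$ be sufficiently small and put $\kappa=u^{-1/300}$. Let $m\le\kappa/u$ units be positive independently with probability $u$. Write $D$ for the set of positive units and $P(D)$ for its probability. There is an adaptive search which makes $O((|D|+1)\log(1/u))$ tests and then names a set $D^*$, with these properties.*

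(a) *If the complement of $D^*$ is afterwards found negative, then $D=D^*$ is known.*

(b) *Outside an exceptional event of probability $O(\kappa^{-3})$, we have $D^*=D$ and, unless $D$ is empty, the number of tests is at most $\lceil\log(1/P(D))-\kappa^{-3}\rceil$.*

(c) *The search begins by testing fixed pools $W_1\supseteq\dots\supseteq W_d$ until one is negative or all have been tested. Here $d=O(\log(1/u))$, and $W_d$ is positive with probability at most $3u^{1/3}$.*

Proof: Put $v=u^{1/3}$ and $d=\lfloor\log(1/v)\rfloor$, and arrange the units in a row. To *give up* means to stop and name $D^*=\emptyset$.

*Stage 1.* We record disjoint positive segments $G_1,G_2,\dots$ from left to right, one in each pass. Each pass uses a chain of weighted units, of total weight 1.

In the first pass the chain is the row, followed by infinitely many imaginary negative units. Its $j$th member has weight $u(1-u)^{j-1}$. After $G_i$ is recorded, the chain begins with the $r$ units to the right of $G_i$, weighted in the same way. It ends with the units of $G_i$ itself, each of weight $(1-u)^r/|G_i|$.

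Cut the chain into $2^d$ segments, placing a unit in segment $j$ if the total weight before it lies in $[(j-1)2^{-d},\,j2^{-d})$. Bisect by testing initial runs of segments. In $d$ tests this finds the first positive segment, or the last segment if no earlier one is positive. There are three cases.

- If that segment lies wholly in the part of the chain taken from the remaining row, record it and begin another pass.
- If it lies wholly in $G_i$, replace $G_i$ by it and end the stage.
- Otherwise give up.

By induction, every weight is at most $2v^2$. For then each segment has weight $2^{-d}(1\pm2v)$, which lies in $[v/2,3v]$, so a newly recorded segment has at least $1/(2v^2)$ units. It also follows that each of the final sets $G_1,\dots,G_k$ has at least $1/(4v)$ units. Each is known to be positive. The first bisection gives (c).

Call the stage *good* if it ends with a replacement and every recorded segment contained exactly one positive. Condition on the earlier passes, and on each segment recorded so far containing exactly one positive. Then the first positive of the chain falls on each real unit with probability equal to its weight.

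It falls in the one segment straddling the two parts of the chain with probability at most $3v$. It falls in a segment of the row that contains a second positive with probability at most $3v\cdot mu$. There are at most $1+\kappa$ passes on average. Hence the probability that $D$ is nonempty and the stage is not good is at most $3v(1+\kappa)^2$.

Given a good history, all $\prod|G_i|$ choices of one unit from each final set are equally likely to be $D$. The probability of this good history is $P(D)\prod|G_i|$, and it is at most $(2^{-d}(1+2v))^{k+1}$. Therefore
$$(k+1)d+\sum_i\log|G_i|\ \le\ \log(1/P(D))+O(kv). \tag{4}$$

*Stage 2.* We proceed as if Stage 1 were good, and name one unit from each $G_i$. This gives (a). Probabilities in this stage are conditional on a good history.

Suppose the positive of $G_i$, with $i<k$, is uniform on a known set $X$; initially $X=G_1$. Let $Y=G_{i+1}$, and let $S\subseteq X\times Y$ be the set of pairs still possible. For a rectangle $X'\times Y'\subseteq S$, the pool $(X\setminus X')\cup(Y\setminus Y')$ is negative exactly when the true pair lies in the rectangle.

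A *round* starts with $S=X_0\times Y_0$, initially $X\times Y$. If $|X_0|$ is a power of two, find the positive in $X_0$ with $\log|X_0|$ tests, and go on to $G_{i+1}$ with $Y_0$ in the role of $X$.

Otherwise split $X_0$ in two, one part having as its size the largest power of two below $|X_0|$. This cuts $S$ into two rectangles. Now repeat the following step. In the larger rectangle $X'\times Y''$, choose $Y'\subseteq Y''$ of size $\lfloor|S|/(2|X'|)\rfloor$, and test the pool belonging to $X'\times Y'$. If it is positive, delete $X'\times Y'$ from $S$. If it is negative, start a new round with $X'\times Y'$.

Put $j_0=\lfloor\frac14\log(1/v)\rfloor$. Give up if $2j_0$ steps, counted over all rounds for this $i$, do not produce a power of two.

Each step leaves $|S|/2\pm|X|$ pairs. So after $j\le2j_0$ steps,
$$|S|=2^{-j}|X||Y|\pm2|X|=2^{-j}|X||Y|(1\pm8\sqrt v). \tag{5}$$
In particular, each step is negative with conditional probability at least $1/3$. The first step of a round uses the part whose size is a power of two, so two consecutive negative results ensure success. For each $i$ we therefore give up with probability at most $(8/9)^{j_0}\le2u^{1/75}=2\kappa^{-4}$. Over all $i$ the probability is $O(\kappa^{-3})$.

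On success, (5) shows that the tests spent on $G_i$ number at most $\log|X|+\log|Y|-\log|Y_0|+O(\sqrt v)$. These bounds telescope. Let $X$ now be the set left for the last positive, and $t$ the number of tests so far. By (4),
$$t+\log|X|\ \le\ \log(1/P(D))+O(k\sqrt v)\ \le\ \log(1/P(D))+\kappa^{-3},$$
provided $k\le6\kappa$. By (1), this proviso fails with probability $O(\kappa^{-3})$.

Finish with a balanced binary search of $X$. It uses $\lfloor\log|X|\rfloor$ tests, except for $2(|X|-2^{\lfloor\log|X|\rfloor})$ positions that need one more. If the fractional part of $\log|X|$ is at most $2\kappa^{-3}$, these positions have probability $O(\kappa^{-3})$, and we count them as exceptional. In all other cases the search uses at most $\lceil\log|X|-2\kappa^{-3}\rceil$ tests. This proves (b).

The bound on the number of tests for arbitrary $D$ holds because $k\le|D|$ and $\log m\le2\log(1/u)$. ∎

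To *complete* the search, test the complement of $D^*$. If it is positive, use the *standard method*: repeatedly test all units not yet known to be positive, and whenever the result is positive, find one positive by halving.

The completed search always determines $D$, in $O((|D|+1)\log(1/u))$ tests. By (b), with the Cauchy–Schwarz inequality on the exceptional event, its expected number of tests is at most
$$mH(u)+O(\log(1/u)). \tag{6}$$

**Proof of Theorem 3** Since $\lambda\ge\log(2/p)$, we may assume $\lambda$ is large. Let $b$ be the largest integer with $2^bp\le\lambda^{-300}$. Put $s=\lceil\log\lambda\rceil$ and $a=b-s$. The hypotheses give $1\le a\le\lambda$.

Divide the samples into *cells* of size $2^b$, each arranged in $2^a$ rows and $2^s$ columns. A cell is positive with probability $u$, where $2^bp/2\le u\le2^bp$.

If necessary, fill the last cell with independent dummy samples, each positive with probability $p$. This adds at most $n\lambda^{-300}$ samples and at most 1 to the entropy. At the end, fix the dummies at their most favorable values, delete the entries containing a positive dummy, and remove the negative dummies. This does not increase the expected number of tests.

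Put $K=\lfloor\gamma\lambda/\log\lambda\rfloor$, with $\gamma$ a small absolute constant. Group the cells into *blocks* of $\lfloor K/u\rfloor$ cells, the last possibly smaller. There are at most $1+4np/K$ blocks. Since $K\le u^{-1/300}$, Lemma 5 applies to the cells of a block. The list for a block of $m$ cells has four parts.

*Part 1: cells.* Take the tree of the completed search. Cut it at a depth $h=O(K\log\lambda)$ that suffices whenever at most $6K$ cells are positive. Apply Lemma 2 with the cells as basic pools. By (6) and (1), the expected number of tests is at most
$$mH(u)+O(\log\lambda)+m2^{-6K}=mH(u)+O(\log\lambda).$$

*Part 2: rows.* For each cell, let $F_j$ be the union of its first $2^{s-j}$ columns, for $1\le j\le s$, and put $F_{s+1}=\emptyset$. Write three groups of entries for the cell. All are omitted if the cell is negative.

1. Write the union of the first $i$ rows for each $1\le i<2^a$, in decreasing order of the largest power of two dividing $i$. Exactly the entries of a bisection are performed. They find the first positive row in $a$ tests.
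2. For each row $\rho$, write $(\text{cell}\setminus\rho)\cup F_j$ for $j=1,\dots,s+1$. These are omitted unless $\rho$ is the row just found. For that row, none is performed after the first negative one.
3. Write all the runs of rows obtained by repeatedly halving the cell, largest first. These determine every row, with at most $2a$ tests for each positive row.

*Part 3: columns.* Extend the tree of Part 1 at each leaf that identifies the positive cells and finds at most $6K$ of them. There, bisect the columns of each positive cell to find its first positive column, using $s$ tests. Then test all the other columns of the block together. Apply Lemma 2 with the columns as basic pools. The tests repeated from Part 1 are all omitted.

*Part 4: samples.* Write each sample singly. This makes the list valid.

*The number of tests.* Call the block *ordinary* if it has at most $6K$ positive cells, each containing exactly one positive sample. Consider a positive cell in an ordinary block, and let $j$ be least such that $F_j$ is negative.

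Part 2 uses at most $a+j$ tests on this cell. For its second group clears all the other rows, so the third group is omitted. The results of $F_1,\dots,F_j$ are then known. These include the first $\min(j,s)$ tests of the bisection in Part 3, which are therefore omitted.

So the cell costs at most $a+s=b$ tests, plus one if its positive sample is in the first column. One further test finishes Part 3 for the whole block, and all of Part 4 is omitted. The expected number of positives in first columns is at most $2K2^{-s}=O(1)$.

In any block with $Z$ positive samples, Parts 2–4 perform $O(\lambda(Z+1)^2)$ tests. Here we use that only columns of positive cells are tested singly in Part 3, and that a sample tested in Part 4 lies in a positive row and a positive column. Now $\mathbb E(Z+1)^4=O(\lambda^4)$, and a block fails to be ordinary with probability at most
$$2^{-6K}+m(2^bp)^2=O(\lambda^{-299}).$$
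By Cauchy–Schwarz, such blocks contribute $O(1)$ to the expected cost of Parts 2–4.

Let $u_1$ be the probability that a cell has exactly one positive. We have shown that the block costs at most $m(H(u)+bu_1)+O(\log\lambda)$ on average. The entropy of a cell is at least $H(u)+bu_1$, as one sees by first revealing its number of positives. Each block thus has excess $O(\log\lambda)$, and adding over the blocks gives the stated bound.

*The length.* Parts 1 and 3 have $2^{O(K\log\lambda)}$ entries per block, which is at most $2^{\lambda/2}$ if $\gamma$ is small. Their total is at most $2np\,2^{\lambda/2}\le M/4$. Parts 2 and 4 have at most $(s+4)2^a+2^b$ entries per cell, for a total of at most $3n/2\le3M/4$. ∎

**Proof of Theorem 4** Apply Lemma 5 to the samples themselves, so that $u=p$ and $\kappa=p^{-1/300}$. Put $K=\lceil\log(1/p)\rceil$, and let $m$ be least such that $q^m\le2^{-K}$. Then $1\le mp\le K\le\kappa$ for small $p$. Divide the samples into blocks of size $m$, the last possibly smaller.

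In a full block,
$$K+\alpha|D|\ \le\ \log(1/P(D))\ \le\ K+\alpha|D|+2p .$$
Since $\alpha$ is an integer and $2p\le\kappa^{-3}$, the bound in Lemma 5(b) is at most $\log(1/P(D))$. Nothing is lost to rounding. It remains to confirm $D^*$ at almost no cost.

For every block but the last, form the following tree. Run the search of Lemma 5, and let $N$ be the complement of $D^*$ in the block. Let $W_1,\dots,W_d$ be the opening pools of the *next* block's search, and put $W_{d+1}=\emptyset$. Test $N\cup W_1,\dots,N\cup W_{d+1}$ until one is negative. If none is, use the standard method. For the last block use the completed search.

Cut each tree at a depth $O(\log^2(1/p))$ that suffices when its block has at most $6K$ positives. Apply Lemma 2, taking as basic pools the samples of the block and, if there is a next block, its pools $W_1,\dots,W_d$. Concatenated, these lists form a valid list of length $n\cdot2^{O(\log^2(1/p))}$. By (1), cutting the tree adds at most $(m+d)2^{-6K}=O(p)$ expected tests per block.

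Suppose $D^*=D$, and let $j$ be least such that $W_j$ is negative. The confirmation takes $j$ tests and determines every basic pool. Whatever happens in this block, the first $\min(j,d)$ tests of the next block's search are omitted. So the net cost of confirmation is one test if $W_d$ is positive, and nothing otherwise. Its expectation is at most $3p^{1/3}$.

A full block has no positives with probability at most $p$, which contributes $O(p\log(1/p))$. By Cauchy–Schwarz, the exceptional event contributes $O(\kappa^{-3/2}\log^2(1/p))$.

Each block but the last therefore has excess $O(p^{1/300})$, and there are at most $np$ such blocks. The last has excess $O(\log(1/p))$, by (6). ∎

**Proof of the corollaries** Corollary 1 is immediate from Theorems 2 and 3.

For Corollary 2, apply (6) with $u=p$ to blocks of $\lfloor p^{-1-1/300}\rfloor$ samples. Since $n\ge p^{-2}$, this gives
$$T(n,p)\ \le\ nH(p)+C\,np\cdot p^{1/300}\log(1/p).$$
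By Theorem 2, a list of the stated length has excess at least $c\,\delta_0^3\,np\cdot p^{9/3000}$ when $p$ is small in terms of $\delta_0$. As $9/3000<1/300$, the conclusion follows. ∎

## References

**1.** R. Dorfman, The detection of defective members of large populations, *Ann. Math. Statist.* **14** (1943) 436–440.

**2.** S. Zimmerman, Detecting deficiencies: an optimal group testing algorithm, *Math. Mag.* **90** (2017) 167–178; arXiv:1403.6453.

**3.** M. Sobel and P. A. Groll, Group testing to eliminate efficiently all defectives in a binomial sample, *Bell System Tech. J.* **38** (1959) 1179–1252.

**4.** Y. Malinovsky, Follow up on Detecting deficiencies: an optimal group testing algorithm, arXiv:1802.09992.

**5.** N. Zaman and N. Pippenger, Asymptotic analysis of optimal nested group-testing procedures, *Probab. Engrg. Inform. Sci.* **30** (2016) 547–552.

**6.** M. Aldridge, Rates of adaptive group testing in the linear regime, arXiv:1901.09687.

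**7.** R. G. Gallager and D. C. Van Voorhis, Optimal source codes for geometrically distributed integer alphabets, *IEEE Trans. Inform. Theory* **21** (1975) 228–230.

**8.** J. Håstad, Almost optimal lower bounds for small depth circuits, *Proc. 18th ACM Symposium on Theory of Computing* (1986) 6–20.

**9.** R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

**10.** E. Viola, Bit-probe lower bounds for succinct data structures, *SIAM J. Comput.* **41** (2012) 1593–1604.

**11.** W. Szpankowski, Asymptotic average redundancy of Huffman (and other) block codes, *IEEE Trans. Inform. Theory* **46** (2000) 2434–2443.

**12.** G. J. Chang and F. K. Hwang, A group testing problem on two disjoint sets, *SIAM J. Algebraic Discrete Methods* **2** (1981) 35–38.

**Summary** A predetermined group testing procedure follows a fixed list of pools and omits those whose results are already implied. When pools may overlap, a list of length $2^n-1$ can match any adaptive procedure. Now let the $n$ samples be positive independently with probability $p\le\frac12$, and let $\log_2((1-p)/p)$ stay away from the integers. We prove that every valid list of length $M$ exceeds the entropy bound by at least a constant times $\lambda^{-9}$ tests per expected positive, where $\lambda=\log_2(M/np)$. For small $p$, $M\ge2n$ and $\lambda\le\min(np,p^{-1/400})$, an excess of $O(\lambda^{-1}\log^2\lambda)$ per positive is attainable. For small $p$ whose odds $(1-p)/p$ are exactly a power of two, lists of length $n\cdot2^{O(\log^2(1/p))}$ reduce the excess per positive to a power of $p$ for large $n$, so the arithmetic condition in the lower bound is needed.
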